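\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\begin{document}

\title{On Universal Consistency of Graph-based\\ Semi-supervised Learning in Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph-based semi-supervised learning needs only a distance between inputs, yet its known consistency theorems assume a finite-dimensional, regular input distribution or well-separated clusters. In infinite dimensions even the $k$-nearest neighbor rule can be inconsistent.

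In this article, we find necessary and sufficient conditions for Laplacian learning on the $k$-nearest neighbor graph to be consistent for every distribution with bounded responses on every separable metric space. With $n$ labeled and $m$ unlabeled points, the results are as follows. 1) On the ordinary graph, consistency holds exactly when $k\to\infty$, $k/n\to0$, $m=O(n)$ and the tuning parameter $\lambda$ is of order $1/k$. Thus the soft criterion is universally consistent, while the hard criterion ($\lambda=0$) fails in Hilbert space for every choice of the sequences $k$ and $m$. 2) When labeled and unlabeled points are balanced, as in the weighted nonlocal Laplacian, the soft criterion is universally consistent however fast $m$ grows. For the same range of $k$, the hard criterion is universally consistent if and only if $m/n\to\infty$. 3) The extension of the soft criterion to new inputs is strongly universally consistent. The first two results rest on finite-sample risk bounds whose constants do not depend on the space.
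\end{abstract}

\section{Introduction}

In semi-supervised learning one observes inputs $X_1,\dots,X_{n+m}$ but only the first $n$ responses $Y_1,\dots,Y_n$. Graph-based methods record the similarities between the inputs in a symmetric matrix $\bW=[w_{ij}]$ and look for scores that vary little across the edges. Reference \cite{zhu} introduced the \emph{hard criterion}
\begin{align}\label{hard}
\min_{f}\ \sum_{i,j}w_{ij}(f_i-f_j)^2\quad\text{subject to } f_i=Y_i,\ i\le n,
\end{align}
and \cite{delalleau,belkin} studied penalized versions such as the \emph{soft criterion}
\begin{align}\label{soft}
\min_{f}\ \sum_{i\le n}(Y_i-f_i)^2+\frac{\lambda}{2}\sum_{i,j}w_{ij}(f_i-f_j)^2 .
\end{align}
Throughout, $\lambda=0$ stands for the hard criterion.

Du, Zhao and Wang \cite{du} asked when the scores of the unlabeled points converge to the regression function $q(x)=\E[Y|X=x]$. For a kernel graph of bandwidth $h$ in $\mathbb R^d$ and a density bounded below, they proved that the hard criterion is consistent if $m=o(nh^d)$. They observed that the soft criterion fails as $\lambda\to\infty$, suggested that it fails for a wide range of $\lambda>0$, and recommended the hard criterion. They left open the behavior of the two criteria when $m$ grows faster than $n$.

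Several related properties are known. References \cite{belkin,johnson} bounded the generalization error on a given graph. Reference \cite{nadler} showed that the solution degenerates when $n$ is fixed and $m\to\infty$. Reference \cite{cst} located the labeling rate at which this happens, for noiseless labels and smooth densities. References \cite{trillos,green} obtained rates for the soft criterion with fully labeled noisy data on manifolds and Euclidean domains. Reference \cite{shi} proposed the weighted nonlocal Laplacian, which counters the degeneracy by giving more weight to the labeled points; it was analyzed in finite dimensions in \cite{swo,cs}. In infinite dimensions, \cite{zhong} recently proved convergence of the graph energy of a fixed smooth function for Gaussian inputs. That result does not concern the minimizer.

To our knowledge, no result guarantees consistency at the level of generality at which the method is defined, namely for inputs that come only with a metric. There is reason to doubt that one exists. The proof in \cite{du} compares the solution with a local average, and local averages are unreliable in infinite dimensions. The $k$-nearest neighbor ($k$-NN) rule is universally consistent in $\mathbb R^d$ \cite{stone} but not in the Hilbert space $\ell^2$ \cite{preiss,cerou}. Reference \cite{pestov} proved that it fails in every complete separable space that is not $\sigma$-finite dimensional in the sense of Nagata. The rules of \cite{hanneke,gyorfi}, which are consistent in all separable metric spaces, use Voronoi partitions instead.

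We show that the soft criterion on the $k$-NN graph is consistent in all separable metric spaces, and we determine exactly which parameters give this property. The obstacle is the presence of \emph{hubs} \cite{hubs}: a small set of points that supplies most of the neighbors of all other points. The hard criterion passes the responses of the hubs on to the rest of the sample. The soft criterion lets the many neighbors of a hub overrule its response. Abundant unlabeled data, suitably weighted, give a second remedy, because most hubs then have no observed response.

Section \ref{sec:main} states the results, Section \ref{sec:toy} exhibits both remedies in a toy example, and Section \ref{sec:proof} contains the proofs.

\section{MAIN RESULTS}\label{sec:main}

Let $(\mathcal X,\rho)$ be a separable metric space and $N=n+m$. Let $(X_i,Y_i)$, $i\le N$, be independent copies of a pair $(X,Y)\in\mathcal X\times[0,1]$, and let $\mu$ be the law of $X$. Other bounded responses reduce to this case by rescaling. The labeled and unlabeled indices are $T=\{1,\dots,n\}$ and $U=\{n+1,\dots,N\}$.

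Fix $1\le k<N$. For $j\ne i$, put $a_{ij}=1$ if $X_j$ is one of the $k$ nearest neighbors of $X_i$, and call $(i,j)$ an \emph{arc}. Put $a_{ij}=0$ otherwise. Each point has an independent uniform key, and distance ties go to the smaller key. The similarities are
\begin{align*}
w_{ij}=s_ia_{ij}+s_ja_{ji},\qquad s_i=1\ \ (i\in T),\qquad s_i=s\ \ (i\in U).
\end{align*}
We allow any $s\in[n/N,1]$ when $m\ge n$, and take $s=1$ when $m<n$. The \emph{ordinary graph} has $s=1$. The \emph{balanced graph} has $s=\min(1,n/m)$. For $m\ge n$, the value $s=n/N$ gives the weighting of \cite{shi}.

Let $\hat f$ solve \eqref{soft}, or \eqref{hard} if $\lambda=0$, with $\hat f=0$ on any connected component that has no labeled point. For $m\ge1$ the risk is
\begin{align*}
R_n=\E\big(\hat f_{n+1}-q(X_{n+1})\big)^2 .
\end{align*}
By boundedness, $R_n\to0$ is equivalent to the convergence in probability studied in \cite{du}. The parameters $m,k,s,\lambda$ are deterministic sequences indexed by $n$. We write
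\begin{align*}
\kappa=\frac{nk}{N},\qquad \tau=\lambda k,\qquad \alpha=\frac{sN}{n}\ge1 .
\end{align*}
Here $\kappa$ is essentially the expected number of labeled points among $k$ neighbors.

\begin{thm}\label{th1}
The following statements are equivalent.
\begin{itemize}
\item[(a)] $R_n\to0$ for every separable metric space and every distribution of $(X,Y)$.
\item[(b)] $R_n\to0$ for every compactly supported distribution on $\ell^2\times\{0,1\}$.
\item[(c)] The four conditions below hold.
\end{itemize}
\begin{quote}
{\rm(C1)} $k/N\to0$.\\
{\rm(C2)} $\kappa\to\infty$.\\
{\rm(C3)} $\alpha$ and $\tau$ are bounded.\\
{\rm(C4)} Along every subsequence on which $\tau\to0$, we have $m/n\to\infty$.
\end{quote}
\end{thm}

We call the method \emph{universally consistent} if (a) holds. The ordinary graph has $\alpha=N/n$ and the balanced graph has $\alpha\le2$, which gives the following comparison of the two criteria.

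\begin{cor}\label{cor1}
On the ordinary graph, the method is universally consistent if and only if
\begin{align*}
k\to\infty,\qquad k/n\to0,\qquad m=O(n),\qquad 0<\liminf\lambda k\le\limsup\lambda k<\infty .
\end{align*}
In particular, the hard criterion never is. On the balanced graph with $N/n\ll k\ll N$, the soft criterion with $\lambda=1/k$ is universally consistent for every sequence $m$, and the hard criterion is universally consistent if and only if $m/n\to\infty$.
\end{cor}

Without assumptions on the inputs, the recommendation of \cite{du} is therefore reversed: the safe default is $\lambda=1/k$. Moreover, the regime $m\gg n$, in which the hard criterion was suspected to fail, is the only one in which it can be universally consistent.

\begin{remark}
There is no conflict with the theorem of \cite{du}, which concerns kernel graphs in $\mathbb R^d$. We use the $k$-NN graph because no prescribed bandwidth suits all distributions on $\ell^2$. For a compactly supported kernel and any $h_n\to0$, the kernel graph can be empty with high probability along a subsequence.
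\end{remark}

Sufficiency follows from finite-sample bounds. For measurable $g:\mathcal X\to[0,1]$ define
\begin{align*}
\delta^2=\E\big(q(X)-g(X)\big)^2,\qquad
\omega=\E\,\frac1k\sum_j a_{1j}\big(g(X_1)-g(X_j)\big)^2 .
\end{align*}

\begin{thm}\label{th2}
The following bounds hold for every such $g$.
\begin{itemize}
\item[(i)] If $s=1$ and $\lambda>0$, then
\begin{align*}
R_n\le4\Big(1+\frac1\tau\Big)^2\Big[\delta^2+\alpha\tau\omega+\frac8\kappa\Big].
\end{align*}
\item[(ii)] If $m\ge n$, then with an absolute constant $C$,
\begin{align*}
R_n\le C\Big[\delta^2+\min\Big(\frac{\delta^2}{\tau},s\Big)+\alpha(1+\tau)\omega+\frac{(1+\tau)^2}{\kappa}\Big],
\end{align*}
where the minimum is read as $s$ if $\tau=0$.
\end{itemize}
\end{thm}

The important feature is the coefficient of $\delta^2$. In Stone's argument for the $k$-NN rule, that coefficient counts the cones needed to cover $\mathbb R^d$ and grows exponentially with $d$. Here it does not involve the space.

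\begin{remark}
The bounds also give the usual H\"older rate, uniformly in $m$. Suppose that $q$ is $\gamma$-H\"older and that the support of $\mu$ is covered by $O(r^{-d})$ sets of diameter $r$ for $r\le1$, where $d>2\gamma$. By the count leading to \eqref{local} below, the $k$-th neighbor distance exceeds $r$ with probability $O(kr^{-d}/N)$. Integration gives $\omega=O((\kappa/n)^{2\gamma/d})$ for $g=q$. The balanced graph with $\lambda=1/k$ and $\kappa\asymp n^{2\gamma/(2\gamma+d)}$ thus has $R_n=O(n^{-2\gamma/(2\gamma+d)})$.
\end{remark}

Finally, we consider new inputs. Let $\mathcal N(x)$ index the $k$ points nearest to $x$ among $X_1,\dots,X_N$. Following the induction formula of \cite{delalleau}, put $\hat q_n(x)=k^{-1}\sum_{j\in\mathcal N(x)}\hat f_j$. The case $m=0$ is now allowed.

\begin{thm}\label{th3}
Suppose that {\rm(C1)--(C3)} hold and $\liminf\tau>0$. For every separable metric space, every distribution of $(X,Y)$ and every $r>0$, there is $c>0$ such that
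\begin{align*}
\PP\Big(\int|\hat q_n-q|\,d\mu>r\Big)\le e^{-cn}\qquad\text{for all large } n .
\end{align*}
In particular $\int|\hat q_n-q|\,d\mu\to0$ almost surely. For binary responses, the error of the classifier $I\{\hat q_n>1/2\}$ converges almost surely to the Bayes error.
\end{thm}

For $m=0$, the theorem says that one Laplacian smoothing of the responses makes the $k$-NN rule strongly consistent in every separable metric space, under only $k\to\infty$ and $k/n\to0$.

\section{A TOY EXAMPLE}\label{sec:toy}

Take $k$ hubs with response 1 and $K\gg k$ ordinary points with response 0. Every ordinary point has an arc to every hub, and for simplicity there are no other arcs. A fraction $\beta$ of each group is labeled. Let $x$ be the common score of the unlabeled ordinary points. It equals the mean score of the hubs, and the correct value is 0.

For the hard criterion with $s=1$, an unlabeled hub has score $(1-\beta)x$. Hence $x=\beta+(1-\beta)^2x$, that is,
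\begin{align*}
x=\frac1{2-\beta}\ge\frac12 ,
\end{align*}
no matter how rare the hubs are.

For the soft criterion, a labeled ordinary point has score $\tau x/(1+\tau)$. Summing the normal equations shows that the scores of the labeled points add up to the sum of their responses, which is $\beta k$. Scores are nonnegative, so
\begin{align*}
x\le\Big(1+\frac1\tau\Big)\frac kK .
\end{align*}
The hubs now count only in proportion to their number.

For the hard criterion with the balancing weight $s=\beta/(1-\beta)$, an unlabeled hub has score $x/2$. Hence $x=2\beta/(1+\beta)$, which tends to 0 exactly when $\beta\to0$. This is the origin of (C4).

\section{PROOF OF THE MAIN THEOREMS}\label{sec:proof}

Let $d_i=\sum_jw_{ij}$, $\bD=\mathrm{diag}(d_i)$ and $\bL=\bD-\bW$. Let $\bV$ be the diagonal indicator matrix of $T$, and let $b_j=\sum_ia_{ij}$ be the in-degree of $j$. Functions on $\mathcal X$ are identified with their vectors of sample values. We write $\|u\|_A^2=|A|^{-1}\sum_{i\in A}u_i^2$, and $\|u\|_N$ when $A$ contains all indices. Define
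\begin{align*}
\Gamma_i(u)=\frac1k\sum_ja_{ij}(u_i-u_j)^2,\qquad
\Gamma(u)=\frac1N\sum_i\Gamma_i(u),\qquad
Q(u)=\frac{u^\top\bL u}{nk}=\frac1n\sum_is_i\Gamma_i(u).
\end{align*}
Then $Q\ge\alpha\Gamma\ge\Gamma$, and the objective \eqref{soft} equals $n[\|Y-f\|_T^2+\tau Q(f)]$.

Let $\Phi y$ be the solution for responses $y\in\mathbb R^T$, and let $\bar y$ be the extension of $y$ by zero. For $\lambda>0$,
\begin{align}\label{normal}
(\bV+\lambda\bL)\Phi y=\bar y .
\end{align}
By the maximum principle, $(\Phi y)_i$ is a convex combination of the responses in the component of $i$, or 0 if there are none. Its coefficients do not depend on $y$. As $\lambda\downarrow0$, every limit point of $\Phi y$ equals $y$ on $T$ and is harmonic on $U$, so $\Phi y$ converges to the hard solution.

Conditioning on the inputs always includes the keys. Given the inputs, the variables $\varepsilon_j=Y_j-q(X_j)$ are independent and centered, with variance at most $1/4$.

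\subsection{Proof of Theorem \ref{th2}(i)}

Here $s=1$, so the graph does not depend on which points are labeled, and $d_i\ge k$. Let $S=\{1,\dots,n+1\}$, with indicator matrix $\bV_S$, and discard the components that do not meet $S$. Let $\bH$ be the $S\times S$ block of $(\bV_S+\lambda\bL)^{-1}$. It is symmetric and positive definite, with nonnegative entries and unit row sums. Thus $0\preceq\bH\preceq\bI$, and
\begin{align}\label{Hbias}
\sum_{i\in S}(\bH q-q)_i^2\le q^\top(\bI-\bH)q
=\min_f\Big\{\sum_{i\in S}(q_i-f_i)^2+\lambda f^\top\bL f\Big\}.
\end{align}

Let $f^{(i)}$ be the solution with labeled set $S\setminus\{i\}$. It is also the minimizer for the labeled set $S$ when $Y_i$ is replaced by $f^{(i)}_i$. This gives the leave-one-out identity of \cite{craven}:
\begin{align}\label{loo}
(1-H_{ii})f^{(i)}_i=\sum_{j\in S\setminus\{i\}}H_{ij}Y_j .
\end{align}
By exchangeability, $R_n=\E(f^{(i)}_i-q_i)^2$ for every $i\in S$.

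We next show that $\bH$ is close to a diagonal matrix. Put $\Delta=(\bV_S+\lambda\bD)^{-1}$ and $\bM=\lambda\Delta^{1/2}\bW\Delta^{1/2}$. The eigenvalues $t$ of $\bM$ are less than 1. Since $w_{ij}\le2$,
\begin{align*}
\sum t^2=\|\bM\|_F^2\le\sum_{i,j}\frac{w_{ij}^2}{d_id_j}\le\frac{2N}k .
\end{align*}
The matrix $\bB=\bH-\Delta_{SS}$ is the $S\times S$ block of $\Delta^{1/2}\bM(\bI-\bM)^{-1}\Delta^{1/2}$. Split the spectral decomposition of the middle factor into $t\le1/2$ and $t>1/2$. As $\Delta_{ii}\le1$ on $S$, we obtain $\bB=\bB_1+\bB_2$ with
\begin{align*}
\|\bB_1\|_F^2\le4\sum_{t\le1/2}t^2,\qquad \operatorname{rank}\bB_2\le4\sum_{t>1/2}t^2 .
\end{align*}
Both $\bH$ and $\Delta_{SS}$ lie between $0$ and $\bI$, so $\bB$ has operator norm at most 1. If $\Pi$ is the orthogonal projection onto the kernel of $\bB_2$, then
\begin{align}\label{frob}
\|\bB\|_F^2=\|\bB_1\Pi\|_F^2+\|\bB(\bI-\Pi)\|_F^2\le\|\bB_1\|_F^2+\operatorname{rank}\bB_2\le\frac{8N}k .
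\end{align}

Let $\theta=\tau/(1+\tau)$, so that $\Delta_{ii}\le1-\theta$ on $S$. By \eqref{loo},
\begin{align*}
(1-H_{ii})(f^{(i)}_i-q_i)=(\bH q-q)_i+\sum_{j\ne i}B_{ij}\varepsilon_j .
\end{align*}
If $|B_{ii}|\le\theta/2$, then $1-H_{ii}\ge\theta/2$. Otherwise $(f^{(i)}_i-q_i)^2\le1\le4B_{ii}^2/\theta^2$. In both cases,
\begin{align*}
\E\big[(f^{(i)}_i-q_i)^2\,\big|\,\text{inputs}\big]\le\frac4{\theta^2}\Big[(\bH q-q)_i^2+\sum_{j\in S}B_{ij}^2\Big].
\end{align*}
Average over $i\in S$, apply \eqref{frob}, and take $f=g$ in \eqref{Hbias}. Since $\E\,g^\top\bL g=Nk\omega$, part (i) follows. \qed

\subsection{Proof of Theorem \ref{th2}(ii)}

The assumption $m\ge n$ is used only in the last step. We start with a Poincar\'e inequality that requires no geometry. Put $\nu_j=(nk)^{-1}\sum_{i\in T}a_{ij}$, so that $\nu$ is a probability vector.

\begin{prop}\label{poincare}
There is a random variable $\eta\ge0$ with $\E\eta\le4/\kappa$ such that, simultaneously for all $u\in\mathbb R^N$,
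\begin{align}
\sum_j\nu_ju_j^2&\le2\|u\|_T^2+2Q(u),\label{nu}\\
\|u\|_N^2&\le8\|u\|_T^2+10Q(u)+2\eta\|u\|_\infty^2.\label{poin}
\end{align}
\end{prop}
\begin{proof}
Summing $u_j^2\le2u_i^2+2(u_i-u_j)^2$ over the arcs $(i,j)$ with $i\in T$ gives \eqref{nu}. Exchanging the roles of $u_i$ and $u_j$ and summing over all arcs gives
\begin{align*}
\|u\|_N^2\le2\sum_j\frac{b_j}{Nk}u_j^2+2\Gamma(u).
\end{align*}
Let $\eta$ be the sum of $b_j/(Nk)$ over those $j$ with $\nu_j<b_j/(2Nk)$. The sum in the last display is at most $2\sum_j\nu_ju_j^2+\eta\|u\|_\infty^2$, which proves \eqref{poin}.

By exchangeability, we may compute $\E\eta$ with $T$ replaced by a uniform $n$-subset independent of $(a_{ij})$. Then $nk\nu_j$ is hypergeometric with mean $nb_j/N$ and variance at most its mean. If $b_j>0$, Chebyshev's inequality shows that $j$ contributes to $\eta$ with probability at most $4N/(nb_j)$. Hence $\E\eta\le4N/(nk)$.
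\end{proof}

Let $\zeta=(nk)^{-1}\sum_i\sum_{j\in T}s_ia_{ij}$, so that $\sum_{j\in T}d_j=nk(1+\zeta)$. For $\|y\|_\infty\le1$, the inequality $(\bar y_i-\bar y_j)^2\le2\bar y_i^2+2\bar y_j^2$ and the identity $\E a_{ij}=k/(N-1)$, $i\ne j$, give
\begin{align}\label{spike}
Q(\bar y)\le2\|y\|_T^2+2\zeta,\qquad \E\zeta=\frac{n-1+sm}{N-1}\le\min(1,2s).
\end{align}
We may assume $\lambda>0$, since the case $\lambda=0$ follows by bounded convergence. Write $\hat f=h+\Phi\varepsilon$ with $h=\Phi q$.

\emph{Bias.} Compare the minimizer $h$ first with $g$, and then with the vector that equals $q$ on $T$ and $g$ on $U$. Using \eqref{spike} in the second comparison, we obtain
\begin{align}
\|h-q\|_T^2+\tau Q(h)&\le\|g-q\|_T^2+\tau Q(g),\label{comp}\\
Q(h)&\le2Q(g)+4\|g-q\|_T^2+4\zeta.\nonumber
\end{align}
Also $\E Q(g)=(1+sm/n)\omega\le2\alpha\omega$. Therefore
\begin{align*}
\E\|h-g\|_T^2\le4\delta^2+4\alpha\tau\omega,\qquad
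\E Q(h)\le4\delta^2+4\alpha\omega+\min(\delta^2/\tau,8s).
\end{align*}
Apply \eqref{poin} to $h-g$, noting that $\|h-g\|_\infty\le1$ and $Q(h-g)\le2Q(h)+2Q(g)$. With the triangle inequality this yields
\begin{align}\label{bias}
\E\|h-q\|_N^2\le C\big[\delta^2+\min(\delta^2/\tau,s)+\alpha(1+\tau)\omega+1/\kappa\big].
\end{align}

\emph{Noise.} A labeled point keeps part of its own noise, which we subtract. Put $z_j=\varepsilon_j/(1+\lambda d_j)$ on $T$, $z=0$ on $U$, and $v=\Phi\varepsilon-z$. Then $\|v\|_\infty\le2$. Since $(\bV+\lambda\bD)z=\bar\varepsilon$, Eq. \eqref{normal} gives $(\bV+\lambda\bL)v=\lambda\bW z$. Multiplying by $v^\top/(n\tau)$,
\begin{align}\label{venergy}
\tau^{-1}\|v\|_T^2+Q(v)\le\|v\|_NZ,\qquad Z=\kappa^{-1}\|\bW z\|_N .
\end{align}
By independence of the $\varepsilon_j$ and the bound $\sum_iw_{ij}^2\le2d_j$,
\begin{align}\label{Z}
\E[Z^2\,|\,\text{inputs}]\le\frac1{2\kappa nk}\sum_{j\in T}\frac{d_j}{(1+\lambda d_j)^2}
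\le\min\Big(\frac{1+\zeta}{2\kappa},\frac1{8\tau\kappa}\Big).
\end{align}
By \eqref{poin} and \eqref{venergy}, $\|v\|_N^2\le10(1+\tau)\|v\|_NZ+8\eta$. Hence $\|v\|_N^2\le100(1+\tau)^2Z^2+16\eta$, and $\E\|v\|_N^2\le164(1+\tau)^2/\kappa$.

Finally, $\hat f=h+v$ on $U$, and $|U|\ge N/2$. By symmetry among the unlabeled points,
\begin{align*}
R_n=\E\|\hat f-q\|_U^2\le4\E\|h-q\|_N^2+4\E\|v\|_N^2 .
\end{align*}
Together with \eqref{bias}, this proves (ii). \qed

\subsection{Proof of Theorem \ref{th1}: sufficiency}

Assume (C1)--(C4). We use the classical fact that nearest neighbor distances shrink in a separable space \cite{cover}, in the following form. Given $r>0$, choose finitely many disjoint Borel sets $A_1,\dots,A_l$ of positive measure and diameter at most $r$, with total measure at least $1-r$. If one of these sets contains more than $k$ sample points, then each of its points has all $k$ neighbors within distance $r$. The remaining sets contain at most $kl$ sample points in total. Thus, if $g$ has Lipschitz constant $\Lambda$,
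\begin{align}\label{local}
\omega\le\Lambda^2r^2+r+kl/N .
\end{align}
By (C1), $\omega\to0$ for every Lipschitz $g$.

Every subsequence has a further subsequence of one of three kinds.
\begin{itemize}
\item $m<n$. Then $s=1$, and $\tau$ is eventually bounded away from 0 by (C4). We use Theorem \ref{th2}(i).
\item $m\ge n$ and $\tau$ is bounded away from 0. We use Theorem \ref{th2}(ii) with the term $\delta^2/\tau$.
\item $m\ge n$ and $\tau\to0$. Then $s=\alpha n/N\to0$ by (C3) and (C4). We use Theorem \ref{th2}(ii) with the term $s$.
\end{itemize}
In each case $\limsup R_n\le C'\delta^2$, with $C'$ independent of the Lipschitz function $g$. Bounded Lipschitz functions are dense in $L^2(\mu)$, so $\delta$ can be made arbitrarily small. Thus (c) implies (a), and (a) clearly implies (b).

\subsection{Proof of Theorem \ref{th1}: necessity}

We show that (b) fails if one of (C1)--(C4) fails. In each case we assume the preceding conditions and work along a subsequence that witnesses the failure.

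\emph{Failure of (C1).} Suppose $k/N\ge c>0$. Let $X$ take each of the two rare values $(1,0)$ and $(-1,0)$ with probability $c/8$, and the value $(0,3)$ otherwise. Let $Y=I\{X=(1,0)\}$. With probability tending to 1 there are at most $k$ rare points. Each of them then has arcs to all the others, and the points at $(0,3)$ rank them by their keys alone. The graph therefore does not depend on which rare value each rare point takes. If $X_{n+1}$ is rare, then $q(X_{n+1})$ is a fair coin given the graph and the observed responses. Hence $\liminf R_n\ge c/16$.

\emph{Failure of (C2).} Suppose $\kappa\le K$, where $K\ge1$. Let $X$ have the uniform distribution on the middle-thirds Cantor set, and let $Y$ be an independent fair coin. For a large absolute constant $A$, take the level of the Cantor construction whose cells have mass $p\in[Ak/N,2Ak/N)$. Almost surely, an arc leaves the cell of $X_i$ from $i$ only if that cell contains fewer than $k$ other points. By the Chernoff bound this has probability at most $e^{-Ak/16}$.

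Call a cell \emph{open} if an arc enters or leaves it. The expected number of open cells is at most $2Nke^{-Ak/16}$. The expected sum of the squared cell counts is at most $N+N^2p\le2N^2p$. By exchangeability and the Cauchy--Schwarz inequality,
\begin{align*}
\PP(X_{n+1}\text{ lies in an open cell})\le\big(8Ak^2e^{-Ak/16}\big)^{1/2}\le\tfrac14
\end{align*}
for all $k\ge1$, if $A$ is large. The number of labeled points in the cell of $X_{n+1}$ has mean $np\le2AK$. So with probability at least $1/2$, the score $\hat f_{n+1}$ is either 0 or a convex combination of at most $8AK$ independent fair coins. Since $q\equiv1/2$, we get $R_n\ge1/(64AK)$.

\emph{Distributions with hubs.} The last two cases use a common construction. The placement of hubs at truncated sums follows the example of \cite{preiss,cerou}; we add a continuous coordinate that links the hubs into chains.

Let $e_0$ and $e_{j,a}$, $j,a\ge1$, be orthonormal in $\ell^2$. Integers $M_j$ and numbers $0<p_j\le4^{-j}$ will be chosen below. Take independent variables $\Theta,J,\xi_1,\xi_2,\dots$, where $\Theta$ is uniform on $(0,1]$, $\xi_j$ is uniform on $\{1,\dots,M_j\}$, $\PP(J=j)=p_j$, and $\PP(J=\infty)=1-\sum_jp_j\ge2/3$. Put
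\begin{align*}
X=\Theta e_0+\sum_{1\le j<J}2^{-j}e_{j,\xi_j}.
\end{align*}
This law has compact support, and $\Theta$ and $J$ are functions of $X$.

The parameters are chosen recursively. At stage $j$, the number $P=M_1\cdots M_{j-1}$ is known. We select $n=n_j>n_{j-1}$ in the subsequence and an integer $l\ge2^{j+2}$, and set
\begin{align*}
M_j=N^3,\qquad p_j=\frac{klP}{10N}.
\end{align*}
All estimates at stage $j$ will hold whatever is chosen at later stages.

In the sample of stage $j$, call a point \emph{ordinary} if $J=\infty$ and a \emph{hub} if $J=j$. Every point has a \emph{prefix} $\sigma=(\xi_1,\dots,\xi_{j-1})$ and a \emph{slot} $t=\lceil l\Theta\rceil$. Let $\cO_{\sigma,t}$ and $\cH_{\sigma,t}$ be the sets of ordinary points and of hubs with prefix $\sigma$ and slot $t$. They are empty for $t\notin\{1,\dots,l\}$. Otherwise $|\cH_{\sigma,t}|$ is binomial with mean $k/10$, and $k\to\infty$ by (C2).

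With probability at least $1-1/N$, the $N$ values of $\xi_j$ are distinct. In that case the squared distance from an ordinary point to a hub with the same prefix is $(\Theta-\Theta')^2+\frac434^{-j}$. Its squared distance to any other sample point is at least $2\cdot4^{-j}$. As $(2/l)^2\le\frac144^{-j}$, the hubs with the same prefix and $|\Theta-\Theta'|\le2/l$ are strictly nearer than all other points. Consequently,
\begin{align}\label{arcs}
\max_{|t'-t|\le2}|\cH_{\sigma,t'}|\le\frac k5
\quad\Longrightarrow\quad
a_{iv}=1\ \text{ for all } i\in\cO_{\sigma,t},\ v\in\cH_{\sigma,t}\cup\cH_{\sigma,t+1}.
\end{align}

\emph{Failure of (C3).} Suppose $\alpha(1+\tau)\to\infty$. Take $Y=I\{\Theta>1/2\}$, so that $Y=q(X)$, and $l=2^{j+2}$. We first find a deterministic index set $A$ and a random vector $f$ with
\begin{align}\label{flat}
|A|\ge N/2,\qquad \E\|f-Y\|_A^2\le R_n,\qquad \E\Gamma(f)\to0,
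\end{align}
where the convergence is uniform over the distributions considered.

If $m\ge n$, take $A=U$ and $f=\hat f$. Comparison with the zero vector gives $\tau Q(\hat f)\le1$. Comparison with the zero extension of the observed responses gives $\E Q(\hat f)\le4$, by \eqref{spike}. Hence $\E\Gamma(f)\le5/(\alpha(1+\tau))$.

If $m<n$, then $s=1$ and $\alpha<2$, so $\tau\to\infty$. Take $A=S=\{1,\dots,n+1\}$ and let $f$ be the solution with labeled set $S$. Comparison with zero gives $\Gamma(f)\le1/\tau$. By \eqref{loo}, $f_i-Y_i=(1-H_{ii})(f_i^{(i)}-Y_i)$ for $i\in S$. This proves \eqref{flat}.

At stage $j$ the numbers $l$ and $P$ are fixed. Choose $n_j$ so large that $p_j\le4^{-j}$ and that, with probability at least $1/2$, the values of $\xi_j$ are distinct and
\begin{align*}
80\,l^3\,\Gamma(f)\le\frac14,\qquad
\frac k{20}\le|\cH_{\sigma,t}|\le\frac k5,\qquad
|\cO_{\sigma,t}\cap A|\ge\frac{|A|}{2lP}\qquad\text{for all }\sigma\text{ and }1\le t\le l .
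\end{align*}
This is possible by (C1), \eqref{flat} and the inequalities of Markov and Chebyshev.

Fix a sample in this event. Draw $\sigma$ uniformly. For each $t$, draw $I_t\in\cO_{\sigma,t}\cap A$ and $I_t'\in\cH_{\sigma,t}$ uniformly and independently. Draw $t_0$ uniformly from $\{1,\dots,l/2\}$ and put $t_1=t_0+l/2$. By \eqref{arcs},
\begin{align*}
I_{t_0},\ I'_{t_0+1},\ I_{t_0+1},\ \dots,\ I'_{t_1},\ I_{t_1}
\end{align*}
is a path of $l$ steps. Each step uses any given arc with probability at most
\begin{align*}
\frac1P\cdot\frac{4lP}N\cdot\frac{20}k=\frac{80\,l}{Nk}.
\end{align*}
Each endpoint equals any given element of $A$ with probability at most $4/|A|$. The responses at the two endpoints are 0 and 1. Minkowski's inequality for these draws gives
\begin{align*}
1\le4\|f-Y\|_A+l\sqrt{80\,l\,\Gamma(f)}\le4\|f-Y\|_A+\tfrac12 .
\end{align*}
Thus $\|f-Y\|_A\ge1/8$ with probability at least $1/2$, and $R_{n_j}\ge1/128$ for every $j$.

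\emph{Failure of (C4).} Suppose $\tau\to0$ and $n/N\ge\beta>0$, so that $s\ge\beta$. Take $Y=I\{J<\infty\}$ and $l=\lfloor10\cdot4^{-j}N/(kP)\rfloor$. For large $n$, (C1) gives $l\ge2^{j+2}$ and $\frac124^{-j}\le p_j\le4^{-j}$.

Let $(\sigma,t)$ be the prefix and slot of point $n+1$, and put $\cH=\cH_{\sigma,t}\setminus\{n+1\}$. With probability tending to 1, the values of $\xi_j$ are distinct, the hypothesis of \eqref{arcs} holds, and $|\cH\cap T|\ge\beta k/20$. Since $\E b_{n+1}=k$, we have $d_{n+1}\le k+b_{n+1}\le11k$ with probability at least $9/10$.

Let $b_v'$ be the in-degree of $v$ in the $k$-NN graph of the other $N-1$ points. Adding a point creates no arc between the old points, so $b_v\le b_v'+1$. The pair $(\sigma,t)$ is uniform on $lP$ values and independent of the other points. Hence
\begin{align*}
\E\sum_{v\in\cH}b_v'\le\frac{Nk}{lP}=\frac{k^2}{10p_j}\le\frac{4^jk^2}5 ,
\end{align*}
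and this sum is at most $2\cdot4^jk^2$ with probability at least $9/10$.

For large $n$, with probability at least $1/3$, all these events occur and point $n+1$ is ordinary. Then $q(X_{n+1})=0$ and $\sum_{v\in\cH}d_v\le k(k+1)/5+2\cdot4^jk^2\le3\cdot4^jk^2$. By \eqref{normal} and nonnegativity of the scores, each $v\in\cH\cap T$ has $\hat f_v\ge1/(1+\lambda d_v)\ge1-\lambda d_v$. This also holds for $\lambda=0$. The score $\hat f_{n+1}$ is the weighted mean of the neighboring scores, so \eqref{arcs} gives
\begin{align*}
\hat f_{n+1}\ge\frac{s}{d_{n+1}}\sum_{v\in\cH\cap T}\hat f_v\ge\frac\beta{11}\Big(\frac\beta{20}-3\cdot4^j\tau\Big).
\end{align*}
Choose $n_j$ so large that the right side is at least $\beta^2/440$. Then $R_{n_j}\ge\frac13(\beta^2/440)^2$ for every $j$. This completes the proof of Theorem \ref{th1}. \qed

\subsection{Proof of Theorem \ref{th3}}

We use the bounded difference inequality \cite{mcd}. If a function $\Psi$ of $t$ independent variables changes by at most $c$ when one variable changes, then $\E e^{\theta(\Psi-\E\Psi)}\le e^{\theta^2tc^2/8}$ for all real $\theta$. In particular, if a set in an $n$-fold product space has probability at least $1/2$, then a random point is at Hamming distance at least $rn$ from it with probability at most $2e^{-nr^2/2}$.

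Call nonnegative random variables $\Xi_n$ \emph{negligible} if for every $r>0$ there is $c>0$ with $\PP(\Xi_n>r)\le e^{-cn}$ for large $n$. Below, $C$ depends only on the upper and lower bounds for $\tau$.

\emph{Step 1: new inputs and labeled inputs use the same neighbors.} Let $p(x)$ be the uniform distribution on $\mathcal N(x)$, and put $\pi=\int p(x)\,d\mu(x)$. Let $p_i$ be the uniform distribution on $\{j:a_{ij}=1\}$, so that $\nu=n^{-1}\sum_{i\in T}p_i$. We claim that $D=\|\pi-\nu\|_1$ is negligible.

Fix $r\in(0,1)$ and let $t=\lceil rn/8\rceil$. For $B\subset T$ with $|B|=t$, let $p^B(x)$ be uniform on the $k$ nearest neighbors of $x$ with indices outside $B$. Define
\begin{align*}
\pi^B=\int p^B(x)\,d\mu(x),\qquad D_B=\Big\|\pi^B-\frac1t\sum_{i\in B}p^B(X_i)\Big\|_1 .
\end{align*}
Deleting $B$ retains every neighbor outside $B$. So $\|p^B(x)-p(x)\|_1$ is twice the mass that $p(x)$ gives to $B$, and its average over all $B$ is at most $2t/n$. Likewise, the average of $\|p^B(X_i)-p_i\|_1$ over the sets $B\ni i$ is at most $2t/n$. Therefore $D\le4t/n+\bar D$, where $\bar D$ is the average of $D_B$ over all $B$.

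Given the points and keys outside $B$, the vectors $p^B(X_i)$, $i\in B$, are independent. They have mean $\pi^B$ and coordinates in $\{0,1/k\}$. The conditional mean of $D_B$ is thus at most
\begin{align*}
\sum_j\sqrt{\pi_j^B/(kt)}\le\gamma_n:=\sqrt{N/(kt)},
\end{align*}
which tends to 0 by (C2). Changing one $X_i$, $i\in B$, changes $D_B$ by at most $2/t$. Hence $\E e^{\theta(D_B-\gamma_n)}\le e^{\theta^2/(2t)}$ for $\theta\ge0$. By Jensen's inequality the same bound holds for $\bar D$. It follows that $\PP(\bar D>\gamma_n+r/4)\le e^{-tr^2/32}$, which proves the claim.

For $u\in\mathbb R^N$ write $\tilde u(x)=k^{-1}\sum_{j\in\mathcal N(x)}u_j$. By \eqref{nu},
\begin{align}\label{ext}
\int|\tilde u|\,d\mu\le\sum_j\pi_j|u_j|\le D\|u\|_\infty+\big(2\|u\|_T^2+2Q(u)\big)^{1/2}.
\end{align}

\emph{Step 2: bias.} Fix a Lipschitz $g:\mathcal X\to[0,1]$ and take the sets $A_1,\dots,A_l$ used for \eqref{local}. Outside an event of exponentially small probability, each set contains more than $k$ sample points, and the fractions of labeled points and of all points outside their union are at most $2r$. In that case
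\begin{align*}
Q(g)\le(1+\alpha)(\Lambda^2r^2+2r),\qquad \int|\tilde g-g|\,d\mu\le\Lambda r+r .
\end{align*}
Both left sides are therefore negligible. So is the positive part of $\|g-q\|_T^2-\delta^2$. Applying \eqref{ext} to $h-g$ and using \eqref{comp},
\begin{align*}
\int|\tilde h-q|\,d\mu\le D+C\big(\|g-q\|_T^2+Q(g)\big)^{1/2}+\int|\tilde g-g|\,d\mu+\delta .
\end{align*}
Since $\delta$ can be made arbitrarily small, $\int|\tilde h-q|\,d\mu$ is negligible.

\emph{Step 3: noise.} Condition on the inputs, and put $F(y)=\int|\widetilde{\Phi y}|\,d\mu$ for $y\in[-1,1]^T$. Recall that $\Phi\varepsilon=z+v$. For every $x$, the conditional mean of $\tilde z(x)^2$ is at most $1/k$. By \eqref{venergy}, $\|v\|_T^2+Q(v)\le2(1+\tau)Z$. Thus \eqref{Z} and \eqref{ext} give
\begin{align*}
\E[F(\varepsilon)\,|\,\text{inputs}]\le F_0:=2D+k^{-1/2}+C\kappa^{-1/4}.
\end{align*}
Multiplying \eqref{normal} by $(\Phi y)^\top$ and using the Cauchy--Schwarz inequality gives $\|\Phi y\|_T^2+\tau Q(\Phi y)\le\|y\|_T^2$. By linearity and \eqref{ext},
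\begin{align*}
|F(y)-F(y')|\le2D+C\|y-y'\|_T .
\end{align*}
The set $\{F\le2F_0\}$ has conditional probability at least $1/2$. Except with probability $2e^{-nr^2/2}$, the vector $\varepsilon$ differs from some element of this set in fewer than $rn$ coordinates, and then $F(\varepsilon)\le2F_0+2D+2C\sqrt r$. By Step 1, $F(\varepsilon)$ is negligible.

Finally, $\int|\hat q_n-q|\,d\mu\le\int|\tilde h-q|\,d\mu+F(\varepsilon)$, which proves the exponential bound. Almost sure convergence follows from the Borel--Cantelli lemma. The excess error of the plug-in classifier is at most $2\int|\hat q_n-q|\,d\mu$. \qed

\section{SUMMARY}\label{sec:summary}

This article characterized the sample sizes, neighborhood sizes and tuning parameters for which Laplacian learning on the $k$-NN graph is consistent in all separable metric spaces. The soft criterion with $\lambda=1/k$ on the balanced graph has this property for any amount of unlabeled data, including in spaces where the $k$-NN rule itself fails. The hard criterion has it only when the unlabeled data greatly outnumber the labeled data and are weighted down accordingly.

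The results concern bounded responses and deterministic parameters, and they do not assert that unlabeled data improve minimax rates. We have not treated weights $s<n/N$. It also remains open whether the hard criterion on the balanced graph is strongly consistent in the whole range of Corollary \ref{cor1}.

\begin{thebibliography}{99}
\bibitem{zhu} X. Zhu, Z. Ghahramani, and J. Lafferty, ``Semi-supervised learning using Gaussian fields and harmonic functions,'' in \emph{Proc. ICML}, 2003.
\bibitem{delalleau} O. Delalleau, Y. Bengio, and N. Le Roux, ``Efficient non-parametric function induction in semi-supervised learning,'' in \emph{Proc. AISTATS}, 2005.
\bibitem{belkin} M. Belkin, I. Matveeva, and P. Niyogi, ``Regularization and semi-supervised learning on large graphs,'' in \emph{Proc. COLT}, 2004.
\bibitem{du} C. Du, Y. Zhao, and F. Wang, ``On consistency of graph-based semi-supervised learning,'' arXiv:1703.06177.
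\bibitem{johnson} R. Johnson and T. Zhang, ``On the effectiveness of Laplacian normalization for graph semi-supervised learning,'' \emph{J. Mach. Learn. Res.}, vol. 8, 2007.
\bibitem{nadler} B. Nadler, N. Srebro, and X. Zhou, ``Semi-supervised learning with the graph Laplacian: The limit of infinite unlabelled data,'' in \emph{Proc. NIPS}, 2009.
\bibitem{cst} J. Calder, D. Slep\v{c}ev, and M. Thorpe, ``Rates of convergence for Laplacian semi-supervised learning with low labeling rates,'' arXiv:2006.02765.
\bibitem{trillos} N. Garc\'ia Trillos and R. Murray, ``A maximum principle argument for the uniform convergence of graph Laplacian regressors,'' arXiv:1901.10089.
\bibitem{green} A. Green, S. Balakrishnan, and R. J. Tibshirani, ``Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs,'' arXiv:2106.01529.
\bibitem{shi} Z. Shi, S. Osher, and W. Zhu, ``Weighted nonlocal Laplacian on interpolation from sparse data,'' \emph{J. Sci. Comput.}, vol. 73, 2017.
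\bibitem{swo} Z. Shi, B. Wang, and S. J. Osher, ``Error estimation of weighted nonlocal Laplacian on random point cloud,'' arXiv:1809.08622.
\bibitem{cs} J. Calder and D. Slep\v{c}ev, ``Properly-weighted graph Laplacian for semi-supervised learning,'' arXiv:1810.04351.
\bibitem{zhong} Z. Zhong, Y. Korolev, and M. Thorpe, ``Large data limits of Laplace learning for Gaussian measure data in infinite dimensions,'' arXiv:2601.14515.
\bibitem{stone} C. J. Stone, ``Consistent nonparametric regression,'' \emph{Ann. Statist.}, vol. 5, 1977.
\bibitem{preiss} D. Preiss, ``Invalid Vitali theorems,'' in \emph{Abstracta, 7th Winter School on Abstract Analysis}, 1979.
\bibitem{cerou} F. C\'erou and A. Guyader, ``Nearest neighbor classification in infinite dimension,'' \emph{ESAIM Probab. Stat.}, vol. 10, 2006.
\bibitem{pestov} V. G. Pestov, ``Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III,'' arXiv:2512.17058.
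\bibitem{hanneke} S. Hanneke, A. Kontorovich, S. Sabato, and R. Weiss, ``Universal Bayes consistency in metric spaces,'' \emph{Ann. Statist.}, vol. 49, 2021.
\bibitem{gyorfi} L. Gy\"orfi and R. Weiss, ``Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces,'' \emph{J. Mach. Learn. Res.}, vol. 22, 2021.
\bibitem{hubs} M. Radovanovi\'c, A. Nanopoulos, and M. Ivanovi\'c, ``Hubs in space: Popular nearest neighbors in high-dimensional data,'' \emph{J. Mach. Learn. Res.}, vol. 11, 2010.
\bibitem{craven} P. Craven and G. Wahba, ``Smoothing noisy data with spline functions,'' \emph{Numer. Math.}, vol. 31, 1979.
\bibitem{cover} T. Cover and P. Hart, ``Nearest neighbor pattern classification,'' \emph{IEEE Trans. Inf. Theory}, vol. 13, 1967.
\bibitem{mcd} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, Cambridge Univ. Press, 1989.
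\end{thebibliography}

\end{document}
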